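# Universality of quantum states with large extent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam and Dutt showed that states of bounded stabilizer extent can be learned efficiently. We prove a converse. Let $\mathcal C$ be any class of pure qubit states closed under postselected stabilizer operations. Then either $\mathcal C$ is dense on every number of qubits, or stabilizer extent is bounded on $\mathcal C$ by a constant. Tomography of $\mathcal C$ therefore either needs $\Omega(2^n)$ copies or takes $\mathrm{poly}(n,1/\varepsilon)$ time. Behind this is a universality theorem: one copy of any state of large enough extent can be converted, with postselection, into an approximation of any given $m$-qubit state. The threshold does not depend on the number of input qubits, and the extent is exact, with no smoothing.

The main step is a local-to-global principle. If every nonzero projection of a state onto a stabilizer code has stabilizer fidelity at least $\tau$, then the state has extent at most $2^{O(\tau^{-4})}$. Extent $2^{\Omega(\tau^{-1/2})}$ can occur. The dichotomy becomes false if extent is replaced by stabilizer rank.

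## 1 Introduction

***Quantum motivation.*** Many learnable families of states are defined by limiting some kind of magic, such as the number of $T$ gates, the stabilizer nullity or the stabilizer rank. Arunachalam and Dutt [AD26] gave one tomography algorithm that covers all of these. It requires only that the input be a combination of stabilizer states whose coefficients have small $\ell_1$ norm, that is, small *extent*.

Each family fits this promise for its own reason. For stabilizer rank, the reason found in [KS25] is arithmetic. One might expect some other restriction on magic to define a learnable family beyond the reach of the algorithm. We ask whether this can happen.

> *Is there a nontrivial class of states, preserved by stabilizer operations, whose extent is unbounded?*

***Classical motivation.*** A similar question has a clean answer for polynomials. A form of fixed degree and sufficiently high strength specializes, by a linear substitution, to every form of that degree in a few variables [KZ20, BDDE22]. So every proper family closed under substitution has bounded strength. That theorem is algebraic and concerns a rank. In our setting the statement about rank is false, and the right parameter turns out to be a norm.

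### 1.1 Main results

For a vector $v$, not necessarily normalized, the *extent* and the *stabilizer fidelity* are

$$\xi(v)=\min\Big\{\sum_i|c_i| : v=\sum_i c_is_i\Big\},\qquad F(v)=\max_s\frac{|\langle s|v\rangle|^2}{\|v\|^2},$$

where $s$ and $s_i$ are stabilizer states. As in [AD26], the extent is not squared, so it is a norm. "State" always means a unit vector.

> **Definition 1.1 (Closed class).** A *reduction* of $\psi$ is a state obtained by applying a sequence of the following maps and normalizing a nonzero result:
>
> (i) a Clifford unitary;
>
> (ii) a Pauli projector $(I+P)/2$;
>
> (iii) adding a qubit in the state $|0\rangle$, or removing a qubit by applying $\langle0|$.
>
> A class of states is *closed* if it contains all reductions of its members.

Our first result answers the question in the negative.

**Theorem 1.2 (Dichotomy).** *Every closed class $\mathcal C$ satisfies exactly one of the following.*

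1. *For every $m$, the $m$-qubit members of $\mathcal C$ are dense among all $m$-qubit states, up to global phase.*
2. *$\sup_{\psi\in\mathcal C}\xi(\psi)<\infty$.*

It follows from a statement about individual states.

**Theorem 1.3 (Universality).** *Let $m\ge1$, $\delta\in(0,1)$ and $t=\lceil 2^m/\delta\rceil$. There is a threshold $\xi_0(m,\delta)\le 2^{2^{O(t^2)}}$ with the following property. If a state $\psi$, on any number of qubits, has $\xi(\psi)>\xi_0$, then every $m$-qubit state has fidelity greater than $1-\delta$ with some reduction of $\psi$.*

For example, suppose no stabilizer protocol can turn one copy of $\psi$ into a qubit of fidelity $0.99$ with $|T\rangle$, even with postselection. Then $\xi(\psi)$ is at most an absolute constant.

Most of the work goes into the next theorem. Define the *hereditary fidelity*

$$H(\psi)=\min\{F(Q\psi): Q\text{ the projector onto a stabilizer code},\ Q\psi\ne0\}.$$

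**Theorem 1.4 (Hereditary fidelity bounds extent).** *Every state with $H(\psi)\ge\tau$ has $\xi(\psi)\le2^{O(\tau^{-4})}$. As $\tau\to0$, there are states with $H(\psi)\ge\tau$ and $\xi(\psi)\ge2^{\Omega(\tau^{-1/2})}$.*

Ordinary fidelity gives no upper bound on extent. The state $\sqrt{1-\epsilon^2}\,|0\rangle|0^n\rangle+\epsilon|1\rangle\chi$ has fidelity at least $1-\epsilon^2$ and extent at least $\epsilon\,\xi(\chi)$.

**Prior work.** Reichardt [Rei04, Rei06] studied stabilizer reductions and proved that every pure non-stabilizer state reduces to *some* non-stabilizer qubit. Many copies then give universal computation by distillation. Theorem 1.3 uses one copy and reaches every target.

Bounds on extent were known for particular closed classes. Mehraban and Tahmasbi [MT24] showed that bounded stabilizer rank forces a lower bound on fidelity. Kalra and Sinha [KS25] showed that it forces bounded extent, and Sinha and Lovitz [SL26] improved their bound. For rank, the bounds of [KS25, SL26] are much smaller than ours. Theorem 1.2 applies to every closed class that is not dense, and assumes no decomposition of its members.

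Bittel and Leone [BL25] showed that the Clifford orbit of a state with large stabilizer entropy is an approximate design. Vairogs and Yan [VY24] related magic to the randomness of post-measurement ensembles. Section 4.1 adapts the argument of [BL25] to postselection, and we claim little novelty for it. Large stabilizer entropy requires small stabilizer fidelity, whereas a state of large extent may be arbitrarily close to a stabilizer state. Theorem 1.4 bridges this gap. We know of no earlier version of Theorems 1.2–1.4.

### 1.2 Technical overview

**High-level idea.** Let $Q$ be a stabilizer code, let $P$ be a random element of its stabilizer group, and put $\Pi=(I-P)/2$. Then $\Pi$ annihilates the whole code, and

$$\psi=Q\psi+2\,\mathbb E\,\Pi\psi .$$

If the code is small, the first term has small extent. The second is an average of projections of $\psi$, so we can recurse, losing a factor $\sqrt2$ each time. Removing terms by restriction is a familiar step in stabilizer rank lower bounds [PSV22]. Here it matters that the loss is the same for a code of any dimension.

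***Stage 1: Covering by few codes.*** Suppose $H(\psi)\ge\tau$ and let $r=\lceil32/\tau\rceil$. We show that $\psi$ lies within $2^{-r}$ of the sum of fewer than $r$ codes, each with $O(r^4)$ logical qubits. As in [AD26], we repeatedly find structure in a residual. We absorb the new structure into an existing code whenever it is close to one.

***Why do few codes suffice?*** Suppose $\psi$ correlates, even weakly, with $r$ stabilizer states that are far enough apart. Postselection can amplify each of them separately until they have comparable weights. The result has fidelity $O(1/r)$, which contradicts the hypothesis.

***Stage 2: Removing the error.*** Let $K$ be the largest extent of a normalized projection of $\psi$. Annihilating the codes one at a time gives $K\le 2^{O(r^4)}+2^{r/2}2^{-r}K$. This bounds the exact extent.

A state of large extent therefore has a projection of small fidelity. A random Clifford followed by measurement turns that projection into a vector with nearly Gaussian moments, which lands near any given target with positive probability.

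### 1.3 Utility of the dichotomy

**Tomography.** For closed classes, the promise in [AD26] is necessary.

**Corollary 1.5.** *For a closed class, either tomography to trace distance $0.1$ needs $\Omega(2^n)$ copies, or tomography to trace distance $\varepsilon$ takes $\mathrm{poly}(n,1/\varepsilon)$ time.*

**Magic monotones.** The implication from bounded rank to bounded extent is a case of a general rule.

**Corollary 1.6.** *Let $\mu$ be an unbounded real function on pure states that does not increase under reductions and is lower semicontinuous on each number of qubits. Then $\xi(\psi)\le f(\mu(\psi))$ for a function $f$ that does not depend on the number of qubits.*

**Heralded conversion.** Theorem 1.3 cannot guarantee a success probability, since its input may be arbitrarily close to a stabilizer state. A robust hypothesis does guarantee one.

**Theorem 1.7.** *Let $m,\delta,t$ be as in Theorem 1.3, and let $\alpha\in(0,1)$. There is $B\le(2/\alpha)^{2^{O(t^2)}}$ such that the following holds. Suppose $\|\psi-g\|>\alpha$ for every vector $g$ with $\xi(g)\le B$, and let $\phi$ be an $m$-qubit state. Then some protocol of Clifford gates, Pauli measurements and classical randomness consumes one copy of $\psi$ and declares success with probability at least $1/B$. On success its output has fidelity greater than $1-\delta$ with $\phi$. The protocol may depend on $\psi$ and $\phi$.*

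### 1.4 Discussion and open questions

1. *The threshold.* Theorem 1.4 is tight up to the power of $\tau$. We have not determined the growth of $\xi_0$. For fixed $\delta$, our upper bound is triply exponential in $m$, and our lower bound (Lemma 5.2) is doubly exponential.
2. *Other model classes.* The dichotomy fails for product states under local operations: products of Bell pairs have unbounded product extent but never yield a three-qubit GHZ state. Does it hold for fermionic Gaussian states under postselected Gaussian operations?

## 2 Preliminaries

Logarithms are to base 2.

### 2.1 Stabilizer codes

A Pauli operator is $\pm W$ with $W\in\{I,X,Y,Z\}^{\otimes n}$. Its *label* is the corresponding vector in the symplectic space $\mathbb F_2^{2n}$. Its *$X$-part* $x(P)\in\mathbb F_2^n$ is defined by $P|y\rangle\propto|y+x(P)\rangle$.

A *code* is the fixed space of a group of commuting Pauli operators that does not contain $-I$. We write $Q$ for both the code and its projector, and $G(Q)$ for the group. Thus $Q=\mathbb E_{P\in G(Q)}P$. The *size* of $Q$ is $\ell(Q)=\log\dim Q$, and we regard stabilizer states as codes of size zero.

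There are $2^{O(n^2)}$ codes. Each has an orthonormal basis of stabilizer states, so

$$\xi(Qv)\le2^{\ell(Q)/2}\|v\|.\tag{1}$$

For uniform $P\in G(Q)$ and $\Pi=(I-P)/2$, we have

$$\Pi Q=0,\qquad 2\,\mathbb E\,\Pi=I-Q,\qquad 2\,\mathbb E\|\Pi v\|^2=\|v\|^2-\|Qv\|^2.\tag{2}$$

In particular, $2\,\mathbb E\|\Pi v\|\le\sqrt2\,\|v\|$. The next fact is standard (see [Rei06]).

**Fact 2.1.** *Every product $A$ of Pauli projectors equals $cUQ$, with $0\le c\le1$, $U$ Clifford and $Q$ a code. Hence $A$ maps each code to zero or to a code of no larger size, and $\xi(Av)\le\xi(v)$. If $Av\ne0$, then $F(Av)\ge H(Av)\ge H(v)$.*

*Proof.* By induction and Clifford conjugation, it suffices to consider $(I+P)Q/2$. If $P$ commutes with $G(Q)$, this is zero or a code projector. If $P$ anticommutes with some $g\in G(Q)$, it equals $(g+P)Q/2$, and $(g+P)/\sqrt2$ is a Clifford unitary. The consequences follow because code projectors are themselves products of Pauli projectors. ∎

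We use the simplest form of the weak regularity lemma discussed in [AD26].

**Fact 2.2.** *For a unit vector $v$ and $\lambda\in(0,1)$, one can write $v=\sum_{i\le\kappa}c_is_i+v'$ with $\kappa\le\lambda^{-2}$, $\sum_i|c_i|\le1/\lambda$, and $|\langle\sigma|v'\rangle|\le\lambda$ for every stabilizer state $\sigma$.*

*Proof.* While the residual has overlap greater than $\lambda$ with a stabilizer state, subtract its component along that state. Each coefficient has $|c_i|>\lambda$, and $\sum_i|c_i|^2\le1$ by Pythagoras. ∎

### 2.2 Separation between codes

Let $\Delta(Q,Q')$ be the rank over $\mathbb F_2$ of the commutation pairing $G(Q)\times G(Q')\to\mathbb F_2$. We record three standard special cases.

- For a stabilizer state $s$ and uniform $P\in G(Q)$, the probability that $\pm P\in G(s)$ is $2^{-\Delta(Q,s)}$.
- The $X$-parts of $G(Q)$ form a space of dimension $\Delta(Q,|0^n\rangle)$.
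- A stabilizer state $\sigma$ is supported on an affine subspace of dimension $\Delta(\sigma,|0^n\rangle)$.

**Fact 2.3.** *Let $\Delta=\Delta(Q,Q')$.*

1. *For uniform $P\in G(Q')$, we have $\mathbb E\,PQP\preceq2^{-\Delta}I$. Also $\|QQ'\|\le2^{-\Delta/2}$.*
2. *Passing to subcodes does not decrease $\Delta$. Replacing one group by a subgroup of index $2^a$ decreases it by at most $a$.*
3. *$\Delta\le\Delta(Q,s)+\Delta(s,Q')$ for every stabilizer state $s$.*
4. *Some code of size at most $\ell(Q)+\ell(Q')+\Delta+1$ contains both $Q$ and $Q'$.*

*Proof.* (1) The operator $PQP$ is uniform over $2^\Delta$ mutually orthogonal projectors. It follows that $\|QQ'v\|\le\mathbb E\|QPv\|\le2^{-\Delta/2}\|v\|$.

(2) These are properties of matrix rank.

(3) The pairing vanishes on the subgroups of $G(Q)$ and $G(Q')$ that stabilize $s$ up to sign. Their codimensions are $\Delta(Q,s)$ and $\Delta(s,Q')$.

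(4) Let $S,S'$ be the label spaces and $S_0=S\cap S'^\perp$, so $\dim S_0=n-\ell(Q)-\Delta$. The space $S_0+S'$ is isotropic, so its dimension is at most $n$. Hence $\dim(S\cap S')\ge n-\ell(Q)-\ell(Q')-\Delta$. The signs prescribed by the two groups agree on a subgroup of $S\cap S'$ of index at most two. Take the code of $G(Q)\cap G(Q')$. ∎

### 2.3 Clifford moments

Let $\Sigma_k$ be the set of $k$-dimensional subspaces $T\subseteq\mathbb F_2^k\times\mathbb F_2^k$ that contain the all-ones vector and satisfy $|x|\equiv|y|\pmod4$ for all $(x,y)\in T$. Define

$$R_n(T)=\Big(\sum_{(x,y)\in T}|x\rangle\langle y|\Big)^{\otimes n},$$

acting on $k$ registers of $n$ qubits. If $T$ is the graph of a permutation matrix, then $R_n(T)$ permutes the registers, and we call $T$ a permutation.

**Theorem 2.4 ([GNW21, Theorem 4.3]).** *For $n\ge k-1$, the operators $R_n(T)$, $T\in\Sigma_k$, form a basis of the commutant of $\{U^{\otimes k}:U\text{ Clifford}\}$. Their number is $\prod_{i=0}^{k-2}(2^i+1)\le2^{k^2}$.*

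**Theorem 2.5 ([ABD24, BvDH24, MT24]).** *There are absolute constants $c,C>0$ such that every $n$-qubit state satisfies*

$$P_4(\psi):=2^{-n}\sum_W\langle\psi|W|\psi\rangle^4\le C\,F(\psi)^c .$$

## 3 Hereditary fidelity theorem

In this section we prove the upper bound in Theorem 1.4. The lower bound is Lemma 5.1.

### 3.1 Amplifying distant stabilizer states

**Lemma 3.1.** *Let $r\ge2$ and $0<w\le1/2$. Let $\psi$ be a state, and let $s_1,\dots,s_r$ be stabilizer states with $|\langle s_j|\psi\rangle|\ge w$ and $\Delta(s_i,s_j)\ge30r\log(1/w)$ for $i\ne j$. Then $H(\psi)<32/r$.*

*Proof.* Put $N=3r\log(1/w)\ge 3r$ and $\eta=w/(20N^2)$. Choose integers $a_j\ge0$ with

$$1\le2^{a_j}|\langle s_j|\psi\rangle|^2<2.$$

Then $\sum_ja_j\le N$. We update a vector $u$, initially $\psi$, along with the states $s_j$. Write $b_j=\langle s_j|u\rangle$ for the current overlaps.

For each $j$ we perform $a_j$ *steps of type $j$*. Such a step selects $P\in G(s_j)$ satisfying

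- (a) $\pm P\notin G(s_i)$ and $|\langle s_i|P|u\rangle|\le\eta$ for every $i\ne j$;
- (b) $\langle u|P|u\rangle\le|b_j|^2+\eta$.

It then applies $(I+P)/\sqrt2$ to $u$ and to every $s_i$ with $i\ne j$. By (a), each new $s_i$ is a normalized stabilizer state at separation one from the old one. The updates are

$$b_j\leftarrow\sqrt2\,b_j,\qquad b_i\leftarrow b_i+\langle s_i|P|u\rangle,\qquad\|u\|^2\leftarrow\|u\|^2+\langle u|P|u\rangle .$$

*Invariants.* Separations start at $10N$ or more. By Fact 2.3(3) they fall by at most two per step, so they stay at least $8N$.

Let $\beta_j$ be the initial value of $b_j$, multiplied by $\sqrt2$ for each step of type $j$ so far. Then $|\beta_j|^2<2$ and

$$|b_j-\beta_j|\le N\eta\,2^{a_j/2}\le\sqrt2N\eta/w\le\zeta:=\frac1{14N}.$$

In particular $\big||b_j|^2-|\beta_j|^2\big|\le3\zeta$. The values of $|\beta_j|^2$ just before the past steps of type $j$ sum to at most its current value. So (b) gives

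$$\|u\|^2\le1+\sum_j|\beta_j|^2+N(3\zeta+\eta).$$

It follows that at all times

$$\|u\|^2\le3r,\qquad\|u\|^2\le\sum_j|b_j|^2+\tfrac32 .\tag{3}$$

*Existence of $P$.* Draw $P$ uniformly from $G(s_j)$. By Fact 2.3(1), $\mathbb E|\langle s_i|P|u\rangle|^2\le3r\,2^{-8N}$. Thus (a) fails with probability

$$q\le r\,2^{-8N}(1+3r/\eta^2)\le\frac{\eta}{7r}.$$

For the last inequality it suffices that $28r^3/\eta^3\le2^{8N}$. This holds because $28r^3/\eta^3\le2^{14}N^92^{N/2}$ and $N\ge6$.

The variable $\langle u|P|u\rangle-|b_j|^2$ has mean zero and is at least $-6r$. If it exceeded $\eta$ whenever (a) held, its mean would exceed $(1-q)\eta-6rq\ge0$. Hence some $P$ satisfies both (a) and (b).

*The final vector.* At the end, $0.98\le|b_j|\le3/2$ for all $j$. Put $h=\sum_jb_js_j$ and $\Gamma=\sum_j|b_j|^2$. Distinct $s_j$ have overlap at most $2^{-4N}$, so $\|h\|^2\le\Gamma+\frac12$. Combining (3) with

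$$0\le\|u-h\|^2=\|u\|^2-2\Gamma+\|h\|^2$$

gives $\|u-h\|^2\le2$ and $\|u\|^2\ge\Gamma-\frac12\ge r/2$.

A stabilizer state $\sigma$ has $\Delta(\sigma,s_j)<4N$ for at most one $j$. Therefore $|\langle\sigma|h\rangle|\le\frac32(1+r2^{-2N})\le2$, and $|\langle\sigma|u\rangle|<4$. So $F(u)<32/r$, and Fact 2.1 finishes the proof. ∎

For the rest of the section, fix $\tau\in(0,1]$ and $r=\lceil32/\tau\rceil$.

### 3.2 Finding structure in the residual

Annihilating $k$ codes shrinks the squared norm of the residual by about $2^{-k}$. A direct use of $H(\psi)\ge\tau$ would therefore capture only a $2^{-k}\tau$ fraction of the residual. The next lemma avoids this loss.

**Lemma 3.2.** *Let $H(\psi)\ge\tau$. Let $Q_1,\dots,Q_k$, with $0\le k<r$, be codes with pairwise separation at least $40r$. Let $e$ be the component of $\psi$ orthogonal to their sum. Then some code $Q$ of size at most $4r$ satisfies $\|Qe\|^2\ge\frac{\tau}{16}\|e\|^2$.*

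*Proof.* Suppose not. Then $e\ne0$, and $v=e/\|e\|$ satisfies $\|Qv\|^2<\tau/16$ for every code of size at most $4r$.

Choose $P_1,\dots,P_k$ in order. Each $P_i$ is uniform in the subgroup of $G(Q_i)$ that commutes with $P_1,\dots,P_{i-1}$. This subgroup has index at most $2^r$, and we call its code $Q_i'$. Write $P_S=\prod_{i\in S}P_i$ and

$$A=\prod_{i=1}^k\frac{I-P_i}2=2^{-k}\sum_{S\subseteq[k]}(-1)^{|S|}P_S .$$

The projector $A$ annihilates every $Q_i$, so $A\psi=\|e\|Av$. We will find an outcome with $Av\neq0$ and $F(Av)<\tau$, which is a contradiction.

*The norm of $Av$.* The code $Q_i'$ is the sum of the distinct eigenspaces of $G(Q_i)$ of the form $P_SQ_iP_S$ with $S\subseteq[i-1]$. Hence

$$\|Q_i'v\|^2\le\sum_{S\subseteq[i-1]}\|Q_iP_Sv\|^2 .$$

The term $S=\emptyset$ is zero. For any other $S$, let $j=\max S$ and condition on $P_1,\dots,P_{j-1}$. Since $\Delta(Q_i,Q_j')\ge39r$, Fact 2.3(1) bounds the expectation of that term by $2^{-39r}$. Thus $\mathbb E\|Q_i'v\|\le2^{-19r}$.

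Now let $S\subseteq[k]$ be nonempty, with $i=\max S$. Averaging over $P_i$ first gives

$$|\mathbb E\langle v|P_S|v\rangle|=|\mathbb E\langle v|P_{S\setminus\{i\}}Q_i'|v\rangle|\le2^{-19r}.$$

Summing over $S$, we obtain

$$\mathbb E\|Av\|^2\ge2^{-k}(1-2^{-18r}).\tag{4}$$

*A good event.* Apply Fact 2.2 to $v$ with $\lambda=2^{-r}$. Call the resulting stabilizer states *centres*. There are at most $2^{2r}$ of them.

For each centre $s$, fix a Clifford change of basis taking $s$ to $|0^n\rangle$. Coordinates and $X$-parts associated with $s$ refer to this basis. Define

$$\Omega_s=\{y:|v(y)|\ge2^{-3r}\},\qquad I_s=\{i:\Delta(Q_i,s)\ge20r\}.$$

Then $|\Omega_s|\le2^{6r}$, and $|I_s|\ge k-1$ by Fact 2.3(3). Call an outcome *good* if $x(P_S)\notin\Omega_s+\Omega_s$ for every centre $s$ and every nonempty $S\subseteq I_s$.

Fix such $s$ and $S$, let $i=\max S$, and condition on $P_1,\dots,P_{i-1}$. Then $x(P_S)$ is uniform on an affine space of dimension $\Delta(Q_i',s)\ge19r$. By a union bound, the outcome fails to be good with probability at most

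$$2^{2r}\cdot2^r\cdot2^{12r}\cdot2^{-19r}=2^{-4r}.$$

Since $\|Av\|\le1$, (4) shows that some good outcome has $\|Av\|^2\ge2^{-k-1}$. Fix that outcome.

*The fidelity of $Av$.* By Fact 2.1, it suffices to bound $|\langle\sigma|v\rangle|$ for stabilizer states $\sigma$ in the range of $A$. If $\Delta(\sigma,s)\ge4r$ for all centres $s$, then Fact 2.2 gives

$$|\langle\sigma|v\rangle|\le2^{-r}+2^r2^{-2r}=2^{1-r}.$$

Otherwise, work in the basis of a centre $s$ with $\Delta(\sigma,s)<4r$. The support of $\sigma$ is an affine space $V$ of dimension less than $4r$. The vectors supported on $V$ form a code, so $\|v|_V\|^2<\tau/16$.

Because the outcome is good, the translates $\Omega_s+x(P_S)$ for $S\subseteq I_s$ are pairwise disjoint. They all carry the same mass of $\sigma$, since $P_S\sigma=\pm\sigma$. Hence $\|\sigma|_{\Omega_s}\|^2\le2^{1-k}$. We apply Cauchy–Schwarz on $\Omega_s$ and use $\sum_y|\sigma(y)|\le2^{2r}$ off it, to get

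$$|\langle\sigma|v\rangle|\le2^{-k/2}\sqrt{\tau/8}+2^{-3r}2^{2r}.$$

The two cases together give

$$F(Av)\le2^{k+1}\big(2^{-k/2}\sqrt{\tau/8}+2^{1-r}\big)^2\le\frac\tau2+16\cdot2^{-r}<\tau .\qquad∎$$

### 3.3 Covering by few codes

**Lemma 3.3.** *Every state with $H(\psi)\ge\tau$ can be written as $\psi=f_1+\dots+f_k+e$, where $k<r$, $\|e\|\le2^{-r}$, and each $f_j$ lies in a code of size at most $125r^4$.*

*Proof.* Put $w=2^{-4r}$ and $R=30r\log(1/w)=120r^2$. We maintain a list of codes, initially empty, with two properties:

- their pairwise separations are at least $R$;
- each contains an *anchor*, meaning a stabilizer state $s$ with $|\langle s|\psi\rangle|\ge w$.

By Fact 2.3(2) and Lemma 3.1, any such list has fewer than $r$ members.

Write $\psi=\sum_jf_j+e$, where $f_j$ lies in the $j$th code and $e$ is orthogonal to all the codes. If $\|e\|\le2^{-r}$, stop. Otherwise append the code $Q$ from Lemma 3.2. Then, as long as two codes have separation less than $R$, merge them using Fact 2.3(4).

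*Correctness.* Every merged code contains an old code, and hence an anchor. If $Q$ is not merged, it has separation at least $R$ from every old code. By Fact 2.3(1),

$$1\ge\Big\|\sum_jf_j\Big\|^2\ge(1-r2^{-R/2})\sum_j\|f_j\|^2,$$

so $\sum_j\|f_j\|\le\sqrt{2r}$. Since $\tau/16\ge2/r$,

$$\|Q\psi\|\ge\sqrt{2/r}\;2^{-r}-\sqrt{2r}\;2^{-R/2}\ge2^{-2r}.$$

The code $Q$ has an orthonormal basis of at most $2^{4r}$ stabilizer states. One of them therefore has overlap at least $2^{-4r}$ with $\psi$, and is an anchor.

*Number of rounds.* The new sum of codes contains $\psi-e+Qe$. So each round multiplies $\|e\|^2$ by at most $1-2/r$, and there are at most $r^2$ rounds. The total number of merges is at most the number of rounds. The sizes of all the codes thus sum to at most $r^2(4r+R+1)\le125r^4$. ∎

### 3.4 Removing the error

Define $x_0=0$ and $x_k=1+\sqrt2\,x_{k-1}$, so that $x_k\le3\cdot2^{k/2}$.

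**Lemma 3.4.** *Let $\mathcal V$ be a set of vectors preserved by Pauli projectors, with $\xi(v)\le K\|v\|$ for all $v\in\mathcal V$. Suppose $v\in\mathcal V$ and $v=f_1+\dots+f_k+e$, where each $f_j$ lies in a code of size at most $\ell$. Then*

$$\xi(v)\le x_k2^{\ell/2}\|v\|+2^{k/2}K\|e\| .$$

*Proof.* We induct on $k$. If $k=0$, then $e=v\in\mathcal V$ and the claim holds.

Otherwise let $Q$ be the code containing $f_1$, and let $\Pi$ be as in (2). Then $\Pi v\in\mathcal V$ and $\Pi v=\sum_{j\ge2}\Pi f_j+\Pi e$. By Fact 2.1, each $\Pi f_j$ lies in a code of size at most $\ell$. From $v=Qv+2\,\mathbb E\,\Pi v$, (1) and the induction hypothesis,

$$\xi(v)\le2^{\ell/2}\|v\|+2\,\mathbb E\Big[x_{k-1}2^{\ell/2}\|\Pi v\|+2^{(k-1)/2}K\|\Pi e\|\Big].$$

Now use $2\,\mathbb E\|\Pi u\|\le\sqrt2\|u\|$ for $u=v$ and for $u=e$. ∎

*Proof of the upper bound in Theorem 1.4.* Let $\mathcal V$ consist of the vectors $A\psi$, where $A$ is a product of Pauli projectors. Let $K$ be the supremum of $\xi(v)/\|v\|$ over its nonzero members. It is finite, since $K\le2^{n/2}$.

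Every nonzero $v\in\mathcal V$ has $H(v)\ge\tau$. Apply Lemma 3.3 to $v/\|v\|$, then Lemma 3.4, and take the supremum over $v$. This gives

$$K\le3\cdot2^{r/2}\,2^{125r^4/2}+2^{-r/2}K .$$

Hence $\xi(\psi)\le K\le2^{63r^4}$. ∎

## 4 From hereditary fidelity to universality

### 4.1 States of small fidelity

The following claim is a weaker form of [BL25, Theorem 2]. We give a short proof in the present notation.

**Claim 4.1.** *Let $\Lambda_T=\langle\psi^{\otimes k}|R_n(T)|\psi^{\otimes k}\rangle$. If $T\in\Sigma_k$ is not a permutation, then $|\Lambda_T|^2\le P_4(\psi)$.*

*Proof.* Polarizing the congruence that defines $\Sigma_k$ shows that $T$ is a self-dual binary code. After reordering its $2k$ coordinates, $T=\{(Oy,y)\}$ with $O^{\mathsf T}O=I$. Thus

$$\Lambda_T=\langle f_1\otimes\dots\otimes f_k|\,U_O\,|g_1\otimes\dots\otimes g_k\rangle,$$

where each $f_a$ and $g_b$ is $\psi$ or $\bar\psi$, and $U_O$ applies $|y\rangle\mapsto|Oy\rangle$ at every qubit position.

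If $O$ were a permutation matrix, $T$ would be spanned by disjoint words of weight two. The congruence would force each word to have one coordinate in each original half, making $T$ a permutation. So $O$ is not a permutation matrix. It is invertible and its rows have odd weight, so some row $a$ has weight at least three.

Let $\rho$ be the marginal of $U_O(\bigotimes_bg_b)$ on register $a$. Since $O^{-1}=O^{\mathsf T}$, the operator $U_O^\dagger W^{(a)}U_O$ equals $\prod_{b:O_{ab}=1}W^{(b)}$ up to a phase. Complex conjugation of $\psi$ preserves $|\langle\psi|W|\psi\rangle|$, so $|\mathrm{Tr}(\rho W)|\le|\langle\psi|W|\psi\rangle|^3$. Therefore

$$|\Lambda_T|^2\le\langle f_a|\rho|f_a\rangle=2^{-n}\sum_W\langle f_a|W|f_a\rangle\,\mathrm{Tr}(\rho W)\le P_4(\psi).\qquad∎$$

**Lemma 4.2.** *There is an absolute constant $C_0$ such that the following holds. Let $t=\lceil2^m/\delta\rceil$, let $\phi$ be an $m$-qubit state, and suppose $F(\psi)<2^{-C_0t^2}$. Apply a uniformly random Clifford to $\psi$ and measure all but the first $m$ qubits in the computational basis. With probability at least $t^{-O(t)}$, the remaining state has fidelity greater than $1-\delta$ with $\phi$.*

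*Proof.* Every $n$-qubit state has $F\ge2^{-n}$, so $n>C_0t^2$. For a random Clifford $U$, put

$$X=2^{(n-m)/2}(I\otimes\langle0^{n-m}|)U\psi,$$

and let $E$ be the event $|\langle\phi|X\rangle|^2>(1-\delta)\|X\|^2$. All measurement outcomes contribute equally after averaging over $U$. The probability to be bounded is therefore $p=\mathbb E[\|X\|^2\mathbf 1_E]$.

*Moments of $X$.* Let $k\le2t$ and $M=|\Sigma_k|$. By Theorem 2.4,

$$\mathbb E\,(U|\psi\rangle\langle\psi|U^\dagger)^{\otimes k}=2^{-nk}\sum_Ta_TR_n(T)$$

for some coefficients $a_T$. Taking the inner product with $R_n(T')$ gives

$$\overline{\Lambda_{T'}}=a_{T'}+\sum_{T\ne T'}2^{-n(k-\dim(T\cap T'))}a_T .$$

We have $|\Lambda_{T'}|\le1$ and $M2^{-n}\le1/2$. It follows that $\max_T|a_T|\le2$, and then that $|a_T-\overline{\Lambda_T}|\le2M2^{-n}$. Every $T$ contains the zero vector, so postselection gives

$$\mathbb E\,(XX^\dagger)^{\otimes k}=2^{-mk}\sum_Ta_TR_m(T).$$

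Let $Y$ have $2^m$ independent centred complex Gaussian coordinates of variance $2^{-m}$. By Wick's formula its moments have the same form, with coefficient one on permutations and zero elsewhere. The operator $R_m(T)$ has Frobenius norm $2^{mk/2}$, hence trace norm at most $2^{mk}$. Claim 4.1 and Theorem 2.5 now give

$$\big\|\mathbb E(XX^\dagger)^{\otimes k}-\mathbb E(YY^\dagger)^{\otimes k}\big\|_1\le M\big(2M2^{-n}+\sqrt{P_4(\psi)}\big)\le\tfrac12t^{-t},\tag{5}$$

provided $C_0$ is large enough.

*A test polynomial.* Define

$$Z(X)=|\langle\phi|X\rangle|^{2t-2}\big(|\langle\phi|X\rangle|^2-(1-\delta)\|X\|^2\big).$$

For the Gaussian vector,

$$\mathbb E Z(Y)=2^{-mt}(t-1)!\,\big[\delta t-(1-\delta)(2^m-1)\big]\ge t^{-t}.$$

The polynomial $Z(X)$ is the trace of $(XX^\dagger)^{\otimes t}$ against an operator of norm at most one. So (5) gives $\mathbb EZ(X)\ge t^{-t}/2$. Since $\mathbb E\|Y\|^{2k}\le k!$, it also gives $\mathbb E\|X\|^{4t-2}\le(2t)!$.

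Finally $Z(X)\le\|X\|^{2t}\mathbf 1_E$, and Cauchy–Schwarz yields $t^{-2t}/4\le p\cdot(2t)!$. ∎

*Proof of Theorem 1.3.* Put $\tau=2^{-C_0t^2}$, and let $\xi_0$ be the upper bound in Theorem 1.4. If $\xi(\psi)>\xi_0$, then $F(Q\psi)<\tau$ for some code $Q$. Apply Lemma 4.2 to $Q\psi/\|Q\psi\|$. Any successful outcome is a reduction of $\psi$. ∎

*Proof of Theorem 1.2.* If extent is unbounded on $\mathcal C$, then Theorem 1.3 gives density. Conversely, $\xi$ is continuous on each number of qubits, and $\xi(|T\rangle^{\otimes m})=2^{\Omega(m)}$ [BBC+19]. So density rules out bounded extent. ∎

### 4.2 Success probability

Fix $\tau=2^{-C_0t^2}$. Consider the following procedure on a known input $v$, with a budget $J\ge0$.

> **Peeling.** If $F(v)<\tau$, stop and succeed. Otherwise, if $J=0$, fail. Otherwise choose a stabilizer state $s$ attaining $F(v)$ and measure a uniform $P\in G(s)$. On outcome $+1$, fail. On outcome $-1$, continue with budget $J-1$.

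Let $p_J(v)$ be $\|v\|^2$ times the success probability, and set $p_J(0)=0$.

**Claim 4.3.** *Every $v$ can be written as $g+e$ with $\xi(g)\le x_J\|v\|$ and $\|e\|^2\le(1-\tau)^J\|v\|^2+2^Jp_J(v)$.*

*Proof.* If $v=0$, $J=0$ or $F(v)<\tau$, take $g=0$. Otherwise let $\Pi=(I-P)/2$, and write $\Pi v=g_P+e_P$ by induction on $J$. By (2), we may take

$$g=\langle s|v\rangle s+2\,\mathbb E\,\Pi g_P,\qquad e=2\,\mathbb E\,\Pi e_P .$$

Then $\xi(g)\le\|v\|+2x_{J-1}\mathbb E\|\Pi v\|\le x_J\|v\|$. For every unit vector $u$,

$$|\langle u|e\rangle|^2\le(2\,\mathbb E\|\Pi u\|^2)(2\,\mathbb E\|e_P\|^2)\le2\,\mathbb E\|e_P\|^2 .$$

The bound on $\|e\|^2$ now follows from $2\,\mathbb E\|\Pi v\|^2\le(1-\tau)\|v\|^2$ and $p_J(v)=\mathbb E\,p_{J-1}(\Pi v)$. ∎

*Proof of Theorem 1.7.* Take $J=\lceil\tau^{-1}\ln(2/\alpha^2)\rceil$. If $B\ge x_J$, then the hypothesis and Claim 4.3 give $p_J(\psi)\ge\alpha^22^{-J-1}$. Run the peeling procedure, and on success apply Lemma 4.2. The classical record determines the output state, so success can be heralded. Its probability is at least $\alpha^22^{-J-1}t^{-O(t)}$. Both $x_J$ and the reciprocal of this probability are at most $(2/\alpha)^{O(1/\tau)}$. ∎

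## 5 Applications

### 5.1 Tomography and monotones

*Proof of Corollary 1.5.* States of extent at most $\xi$ can be learned to trace distance $\varepsilon$ in time $\mathrm{poly}(n,\xi,1/\varepsilon)$. This is the algorithm of [AD26] combined with the weak learner of [ADGG26]; see [ADGG26, Corollary 8.11]. It handles the bounded case of Theorem 1.2.

In the dense case, suppose $N$ copies give accuracy $0.1$ with probability $2/3$ on the $n$-qubit members. By continuity, they give accuracy $0.2$ with probability $0.6$ on all $n$-qubit states. They therefore identify, with probability $0.6$, a member of a set of $2^{\Omega(2^n)}$ states at pairwise trace distance at least $1/2$.

The inputs lie in the symmetric subspace, of dimension $\binom{N+2^n-1}{N}$. The average identification probability is at most this dimension divided by the number of candidates. Hence $N=\Omega(2^n)$. ∎

*Proof of Corollary 1.6.* For each $b$, the class $\{\mu\le b\}$ is closed under reductions. It is topologically closed on each number of qubits, and it omits some state. So it is not dense, and Theorem 1.2 bounds its extent by some $f(b)$. ∎

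### 5.2 Lower bounds

We first complete the proof of Theorem 1.4.

**Lemma 5.1.** *For all large $n$, some $n$-qubit state has $H(\psi)=\Omega(n^{-2})$ and $\xi(\psi)=\Omega(2^{n/3}/n)$.*

*Proof.* Let $a=\sum_xa_x|x\rangle$, where the $a_x$ are independent copies of a rotation-invariant complex $3/2$-stable variable. We use two standard properties [ST94].

- A sum of $M$ copies with coefficients of modulus one is distributed as $M^{2/3}a_x$.
- $\Pr[|a_x|^2>y]=\Theta(y^{-3/4})$ for $y\ge1$.

*Hereditary fidelity.* Fix a code $Q$, and let $V$ be the space of $X$-parts of $G(Q)$. Each $Q|x\rangle$ is either zero or $|V|^{-1/2}$ times a stabilizer state supported on $x+V$. Within one coset of $V$, these vectors agree up to phase.

So in an orthonormal stabilizer basis of $Q$, the coordinates of $Qa$ are independent copies of $a_x$, up to a common scale. Remove that scale and call their squared moduli $Y_1,\dots,Y_D$, where $D=\dim Q$. Then

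$$F(Qa)\ge\frac{\max_iY_i}{\sum_iY_i}.$$

Let $k=Cn^2$ for a large constant $C$. If $D\le k$, this ratio is at least $1/k$. Otherwise put $y=(D/k)^{4/3}$. The tail estimate gives $\Pr[Y_i>y]=\Theta(k/D)$ and $\mathbb E\min(Y_i/y,1)=O(k/D)$. By independence and a Chernoff bound, with probability $1-e^{-\Omega(k)}$ we have

$$\max_iY_i>y\qquad\text{and}\qquad\sum_i\min(Y_i/y,1)=O(k).$$

On this event $\sum_iY_i/\max_iY_i=O(k)$. A union bound over the $2^{O(n^2)}$ codes gives $H(a)=\Omega(n^{-2})$ with probability $1-o(1)$.

*Extent.* The vector $\omega=\sum_x(a_x/|a_x|)|x\rangle$ has independent uniform phases. By Hoeffding's inequality and a union bound, $\max_s|\langle\omega|s\rangle|=O(n)$ with probability $1-o(1)$. Also $\langle\omega|a\rangle=\sum_x|a_x|=\Omega(2^n)$ with probability $1-o(1)$. Hence $\xi(a)=\Omega(2^n/n)$.

Truncating each $|a_x|^2$ at a large multiple of $2^{4n/3}$ and applying Markov's inequality shows that $\|a\|=O(2^{2n/3})$ with probability at least $0.9$. All these events hold together with positive probability. Take $\psi=a/\|a\|$. ∎

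For the last two lemmas, note that Definition 1.1 allows only $2^{O((n+m)^2)}$ maps from $n$ qubits to $m$ qubits, up to scalars. Indeed, applying such a map to half of $n$ Bell pairs gives a multiple of a stabilizer state, and this vector determines the map. Similar counting gives lower bounds on $T$-count [GKW24].

**Lemma 5.2.** *For $\delta\le1/2$ and $2^m\log(1/\delta)$ large, every valid threshold in Theorem 1.3 is at least $2^{\Omega(\sqrt{2^m\log(1/\delta)})}$.*

*Proof.* The states with fidelity greater than $1-\delta$ to a fixed $m$-qubit state have Haar measure $\delta^{2^m-1}$. Let $n=\lfloor c\sqrt{2^m\log(1/\delta)}\rfloor$ for a small constant $c>0$. Then these neighbourhoods of the $2^{O((n+m)^2)}$ reductions of $|T\rangle^{\otimes n}$ cannot cover all $m$-qubit states. But $\xi(|T\rangle^{\otimes n})=2^{\Omega(n)}$. ∎

Finally, extent cannot be replaced by rank in Theorem 1.2. Amplitudes of rapidly varying size were used for rank lower bounds by Lovitz and Steffan [LS22].

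**Lemma 5.3.** *There is a closed class that is not dense on one qubit and contains, for every $n$, an $n$-qubit state of stabilizer rank $2^n$.*

*Proof.* Let $\psi_{n,\epsilon}\propto\sum_{x=0}^{2^n-1}\epsilon^x|x\rangle$. Let $A$ be a nonzero allowed map from $n$ qubits to one qubit, and let $x$ be least with $A|x\rangle\ne0$. As $\epsilon\to0^+$, the normalization of $A\psi_{n,\epsilon}$ tends to that of $A|x\rangle$, which is a stabilizer state.

There are finitely many such $A$ up to scalars. We can therefore choose a transcendental $\epsilon_n>0$ so that every one-qubit reduction of $\psi_{n,\epsilon_n}$ has $F\ge0.99$. The reductions of all these states form a closed class. It avoids a neighbourhood of $|T\rangle$, because $F(|T\rangle)=\cos^2(\pi/8)<0.86$.

Every stabilizer state is proportional to a vector over $\mathbb Q(i)$. So any set of fewer than $2^n$ of them lies in a hyperplane defined over $\mathbb Q(i)$. No such hyperplane contains $\psi_{n,\epsilon_n}$, since $\epsilon_n$ is transcendental. ∎

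## References

[ABD24] S. Arunachalam, S. Bravyi, A. Dutt. A note on polynomial-time tolerant testing stabilizer states. arXiv:2410.22220.

[AD26] S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.

[ADGG26] S. Arunachalam, A. Dutt, S. Grewal, A. Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771.

[BBC+19] S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, M. Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. *Quantum*, 2019.

[BDDE22] A. Bik, A. Danelon, J. Draisma, R. Eggermont. Universality of high-strength tensors. *Vietnam J. Math.*, 2022.

[BL25] L. Bittel, L. Leone. Operational interpretation of the stabilizer entropy. arXiv:2507.22883.

[BvDH24] Z. Bao, P. van Dordrecht, J. Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. arXiv:2410.21811.

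[GKW24] D. Gosset, R. Kothari, K. Wu. Quantum state preparation with optimal T-count. arXiv:2411.04790.

[GNW21] D. Gross, S. Nezami, M. Walter. Schur–Weyl duality for the Clifford group with applications. *Commun. Math. Phys.*, 2021. arXiv:1712.08628.

[KS25] A. R. Kalra, P. Sinha. Stabilizer ranks, Barnes Wall lattices and magic monotones. arXiv:2503.04101.

[KZ20] D. Kazhdan, T. Ziegler. Properties of high rank subvarieties of affine spaces. *Geom. Funct. Anal.*, 2020.

[LS22] B. Lovitz, V. Steffan. New techniques for bounding stabilizer rank. *Quantum*, 2022.

[MT24] S. Mehraban, M. Tahmasbi. Improved bounds for testing low stabilizer complexity states. arXiv:2410.24202.

[PSV22] S. Peleg, A. Shpilka, B. L. Volk. Lower bounds on stabilizer rank. *Quantum*, 2022.

[Rei04] B. W. Reichardt. Improved magic states distillation for quantum universality. arXiv:quant-ph/0411036.

[Rei06] B. W. Reichardt. Quantum universality by state distillation. arXiv:quant-ph/0608085.

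[SL26] P. Sinha, B. Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819.

[ST94] G. Samorodnitsky, M. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[VY24] C. Vairogs, B. Yan. Extracting randomness from magic quantum states. arXiv:2402.10181.
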